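# On Learning Embedded Symmetric Concepts with Few Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedded symmetric concept is determined by the number of 1's in one set of variables. Blum, Chalasani, and Jackson showed that, apart from a short list of simple classes, such concepts cannot be PAC-learned by hypotheses of the same form unless $RP=NP$. In this paper we let the hypothesis be an arbitrary function of the numbers of 1's in $k$ sets, and we determine, under the same assumption, how large $k$ must be before the list grows. For disjoint sets and error $\epsilon$, the answer is $(1\pm o(1))\log_2\log_2(1/\epsilon)$. For overlapping sets it is $\Theta(\log\log(1/\epsilon)/\log\log\log(1/\epsilon))$. The lower bounds apply to every class covered by the original hardness theorem. They hold for all sufficiently small constant $\epsilon$, and also with $n/\epsilon$ in place of $1/\epsilon$ on $n$ variables.

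We also identify the classes that can be learned with $O(\log\log(1/\epsilon))$ disjoint sets, and find the leading constant for each.

## 1 Introduction

An *embedded symmetric concept* counts the 1's in a set of relevant variables and applies a Boolean function to the count. Thresholds, parities, and mod $p$ functions are examples. Extending the hardness of Boolean thresholds [KLPV87], Blum, Chalasani, and Jackson [BCJ93] proved a dichotomy for these concepts. The *simple* classes (constants, conjunction, disjunction, parity, consensus, and their negations) are learnable in terms of embedded symmetric concepts. Essentially no other class is, unless $RP=NP$.[^1]

That theorem concerns hypotheses that take one count, and its proof needs inverse-polynomial error. The same paper introduces two richer representations. A *multi-symmetric* concept is any function of the counts in several disjoint sets, which we call *blocks*. An *overlapping symmetric* concept is any function of the counts in several arbitrary sets. With $n$ blocks every concept can be expressed, so the dichotomy must fail once enough sets are allowed. We find where it fails.

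Our main result, Theorem 7, is that every class shown hard in [BCJ93] remains hard for hypotheses with

$$(1-\eta)\log_2\log_2(n/\epsilon)\ \text{ blocks}\qquad\text{or}\qquad c\,\frac{\log\log(n/\epsilon)}{\log\log\log(n/\epsilon)}\ \text{ arbitrary counts}.$$

Here $\eta>0$ is arbitrary, $c>0$ is an absolute constant, and the assumption is still $RP\ne NP$. The second bound covers every Boolean function of that many embedded symmetric concepts. We also obtain hardness at constant error, and hardness for multi-symmetric lookup tables with any number of blocks.

Both bounds are tight, the first including its leading constant. The class "at least two of the relevant variables are 1" is not simple, and we learn it with $(1+\eta)\log_2\log_2(1/\epsilon)+O(1)$ blocks, or with a number of counts of the matching order. This class begins a hierarchy whose $d$th level needs $(1\pm o(1))\log_{1+1/d}\log(1/\epsilon)$ blocks. Classes beyond all levels cannot be learned with $O(\log\log(n/\epsilon))$ blocks.

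We know of no earlier extension of the dichotomy to more than one count. Hardness for enlarged hypothesis classes is known for other targets, such as DNF formulas and intersections of halfspaces [ABF+08, KS11]. Cryptographic hardness of logarithmic juntas [ABW10, Var26], together with the reduction in [BCJ93, Section 5.1], implies that the class of *all* embedded symmetric concepts is hard to predict. This does not classify the individual classes, many of which are predictable.

Our reduction follows a familiar plan from hypergraph coloring and promise constraint satisfaction [DRS05, AGH17]. Variables stand for sets of labels, as in the long code [BGS98], and a coloring of the variables is decoded into short lists of labels. The closest work of this kind concerns conflict-free coloring [NVWZ25], which is related to the "fold" patterns below. Our starting point is the low-error Label Cover problem that Dinur and Steurer [DS14] obtained from [MR10] for set cover. The main new step is a Ramsey-type construction of a positive and a negative example that have equal counts and very short descriptions. It is completed by an absorption argument in the spirit of [RRS06].

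[^1]: Here and in our results, the classification omits families whose hard members occur only at superpolynomially spaced numbers of relevant variables. See Definition 1.

## 2 Definitions and Notation

Logarithms are to base 2, and $[r]=\{0,\dots,r\}$. We identify an instance $x\in\{0,1\}^n$ with the set of variables it sets to 1, and write $\bar x$ for its complement.

We use the terminology of [BCJ93]. A *basis function* is a map $f_r:[r]\to\{0,1\}$. Together with a set $R$ of $r$ *relevant* variables it defines the concept $f_r(|x\cap R|)$. A *basis family* $F$ has one function $f_r$ for each $r\ge1$, computable in time polynomial in $r$. The class of concepts with a basis in $F$ is $C_F$. A bit string $p=p(0)\cdots p(D)$ is a *pattern* of $f$ *beginning at* $j$ if $f(j+i)=p(i)$ for all $i\in[D]$.

**Definition 1** *A basis function $f_r$ is* $d$-shallow *if there are a bit $b$ and integers $\alpha,\beta\in\{-1,0,\dots,d\}$ such that*

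$$f_r(i)\ne b\iff i\le\alpha\ \text{ or }\ r-i\le\beta .$$

*It is* $d$-tame *if it is $d$-shallow, parity, or negated parity. Otherwise it is* $d$-wild. *A family is* $d$-tame *if all but finitely many of its members are. It is* polynomially $d$-wild *if there is a polynomial $q$ such that, for every $r$, some $f_{r'}$ with $r\le r'\le q(r)$ is $d$-wild.*

The 0-tame functions are exactly the simple ones. Thus "polynomially 0-wild" is the hypothesis "polynomially non-simple" of [BCJ93]. The family "at least $d+1$ relevant variables are 1" is $d$-tame and polynomially $(d-1)$-wild.

A concept $h$ *has $k$ counts* if

$$h(x)=g(|x\cap S_1|,\dots,|x\cap S_k|)$$

for some possibly empty sets $S_i$ and some function $g$. It *has $k$ blocks* if the $S_i$ are disjoint, and then its *table size* is $\prod_i(|S_i|+1)$. The class $C_{multi}$ represents $g$ by a table of this size. A concept with $k$ counts has $2^k$ blocks, namely the cells of the Venn diagram of its sets.

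PAC learning is distribution-free, with error $\epsilon$, confidence $1-\delta$, and time polynomial in $n$, $1/\epsilon$, and $1/\delta$. We assume $\epsilon\le2^{-16}$. A learner *with $k$ blocks* or *with $k$ counts* must list the sets $S_i$ of its hypothesis. Our lower bounds assume nothing about $g$ or its representation, and they need the bound on $k$ only when $n/\epsilon$ is large. Finally, for $d\ge1$ put

$$\Lambda_d(z)=\frac{\log\log z}{\log(1+1/d)},\qquad \Lambda_*(z)=\frac{\log\log z}{\log\log\log z}.$$

## 3 Learning Tame Symmetric Concepts

We begin with the algorithms that our lower bounds will match. They solve a linear program and round the solution to a few distinct weights. Randomized rounding is due to Raghavan and Thompson [RT87], and was applied to linear classifiers in [CKZ13].

For overlapping sets we need a few numbers whose subset sums cover many scales. The following construction adapts a method from coin weighing and from the study of threshold gates with large weights [Lin65, Hås94, AV97].

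**Lemma 2** *Let $k=2^s$, where $s\ge16$ is a multiple of 4. There are $k$ explicit rational numbers such that, for every $y\in[k^{-k/8},1]$, one of their subset sums lies in $[(1-8k^{-1/4})y,\,y]$.*

**Proof:** Put $q=k^{1/4}$. List the subsets of $\{1,\dots,s\}$ of size at least $s/2$ as $T_1,\dots,T_m$, in nondecreasing order of size. Then $m\ge k/2$. For $z\in\{-1,1\}^s$ define

$$\mu_z=\sum_{i=1}^m q^i\,2^{|T_i|-s}\prod_{a\in T_i}z_a .$$

Let $Q$ be a subcube obtained by fixing the coordinates in $T_j$ so that their product is 1. When we sum over $Q$, the terms with $T_i\not\subseteq T_j$ cancel. Hence

$$\sum_{z\in Q}\mu_z=q^j+\sum_{T_i\subsetneq T_j}\pm\, q^i2^{|T_i|-|T_j|}\ \in\ [q^j/2,\ 3q^j/2].$$

There are $2^{|T_j|-1}\ge q^2/2$ such subcubes, and they are disjoint. Adding them one at a time gives subset sums that rise from 0 to at least $q^{j+2}/4$ in steps of at most $2q^j$. So every $y\in[q^{j+1}/4,\,q^{j+2}/4]$ has a subset sum in $[(1-8/q)y,\,y]$.

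These ranges cover $[q^2/4,\,q^{m+2}/4]$. Divide all the numbers by $q^{m+2}/4$ and note that $q^m\ge k^{k/8}$. ■

**Theorem 3** *Let $d\ge1$, let $\eta>0$, and let $F$ be $d$-tame. Then $C_F$ is PAC-learnable with $(1+\eta)\Lambda_d(1/\epsilon)+O(1)$ blocks. It is also PAC-learnable with $O(\Lambda_*(1/\epsilon))$ counts.*

**Proof:** The hypotheses below come from a class of size $2^{\mathrm{poly}(n,\log(1/\epsilon))}$. By the Chernoff and union bounds, it suffices to find one that errs on at most an $\epsilon/2$ fraction of a polynomially large sample. We generate polynomially many candidates and keep the best.

Gaussian elimination handles parity and its negation. Exhaustive search handles the finitely many wild members of $F$, and all $r\le2d+1$. These candidates have one block. So suppose that the target is $d$-shallow and $r\ge2d+2$.

Try all values of $b,\alpha,\beta$ and all sets $Y$ of $2d+1$ variables. Call an example with label different from $b$ *low* if $|x\cap Y|\le d$, and *high* otherwise. If the parameters are right and $Y\subseteq R$, then low examples have $|x\cap R|\le\alpha$ and high examples have $|\bar x\cap R|\le\beta$. Write $w(x)=\sum_{i\in x}w_i$. For this guess, the indicator of $R$ satisfies the following linear program over $w\in[0,1]^n$:

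$$\begin{array}{ll}
w(x)\le\alpha&\text{for low }x,\\
w(\bar x)\le\beta&\text{for high }x,\\
w(x)\ge\alpha+1,\quad w(\bar x)\ge\beta+1&\text{for }x\text{ labeled }b.
\end{array}$$

Let $w$ be any feasible solution. Fix rational constants $\sigma\in(1,1+1/d)$ and $\zeta\in(0,1)$ with $\sigma(d+\zeta)<d+1-\zeta$. Then

$$\sigma(a+\zeta)<a+1-\zeta\qquad\text{for all }a\in[d].\tag{1}$$

Let $\tau$ be the largest power of $1/2$ not exceeding $\zeta^2/(2(d+2)\ln(8/\epsilon))$. If $w_i\ge\tau$, put $w'_i=w_i$. Otherwise, independently put $w'_i=\tau$ with probability $w_i/\tau$, and $w'_i=0$ with the remaining probability.

Consider a sum of independent variables in $[0,\tau]$ with mean at most $d+1$. By Bernstein's inequality, it deviates from its mean by $\zeta$ in a given direction with probability at most $\exp(-\zeta^2/(2\tau(d+2)))\le\epsilon/8$. Hence, for $a\in[d]$, each of the implications

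$$w(x)\le a\ \Rightarrow\ w'(x)\le a+\zeta,\qquad\quad w(x)\ge a+1\ \Rightarrow\ w'(x)\ge a+1-\zeta$$

fails with probability at most $\epsilon/8$. For the second implication, there is nothing to prove if the unrounded weights already contribute $a+1$. Otherwise, first lower the rounding probabilities until the total mean is exactly $a+1$.

Let $G$ be a set that meets $[y/\sigma,y]$ for every $y\in[\tau,1]$. Replace each nonzero $w'_i$ by some $\hat w_i\in G\cap[w'_i/\sigma,w'_i]$, and leave the zeros unchanged. Let $h(x)=b$ exactly when

$$\hat w(x)>\alpha+\zeta\quad\text{and}\quad\hat w(\bar x)>\beta+\zeta .$$

A test with $\alpha=-1$ or $\beta=-1$ always passes. By (1), each example is misclassified with probability at most $\epsilon/4$. So the sample error is at most $\epsilon/2$ with probability at least $1/2$, and repetition gives the required confidence. Note that $h$ is a function of $\hat w(x)$ alone.

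For blocks, take $G=\{\sigma^{-j}:0\le j\le\lceil\log_\sigma(1/\tau)\rceil\}$ and group the variables by weight. This gives $\log\log(1/\epsilon)/\log\sigma+O(1)$ blocks. Choosing $\sigma$ close enough to $1+1/d$ proves the first claim.

For counts, take the least $k$ allowed in Lemma 2 with $1-8k^{-1/4}\ge1/\sigma$ and $k^{-k/8}\le\tau$. Then $k=O(\Lambda_*(1/\epsilon))$. Let $G$ be the set of subset sums, which can be enumerated in polynomial time. Write each $\hat w_i$ as a subset sum, and let $S_z$ contain the variables whose sum uses $\mu_z$. Then $\hat w(x)=\sum_z\mu_z|x\cap S_z|$, so $h$ has $k$ counts. ■

## 4 Representation-Dependent Hardness of Learning Wild Symmetric Concepts

We first show that every wild function contains one of a few patterns, and that each pattern gives a hard approximate consistency problem. We then turn this into hardness of learning.

### 4.1 Hardness of Approximate Consistency

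**Definition 4** *For $d\ge1$, the* $d$-hard patterns *are the* step $0^{d+1}1$ *and the* folds

$$0100,\qquad 0010,\qquad 10^a1\quad(2\le a\le d).$$

The position of a pattern matters. Conjunction ends with a step, but no relevant variables remain to be used beyond it.

**Lemma 5** *Let $r\ge2d$ and let $f=f_r$ be $(d-1)$-wild. Then one of the functions $f(i)$, $f(r-i)$, $1-f(i)$, $1-f(r-i)$ has a $d$-hard pattern beginning at some $j\le3r/4$.*

**Proof:** Suppose not. The set of folds is closed under reversal, so neither $f$ nor $1-f$ contains a fold anywhere.

Divide $[r]$ into *runs*, the maximal intervals on which $f$ is constant. Call a run *interior* if it is neither first nor last, and *long* if its length is at least $d+1$. An interior run of length between 2 and $d$ would give a fold in $f$ or $1-f$. Suppose that an interior run has length 1. Since $f$ is neither parity nor its negation, some run has length at least 2. Moving toward that run, we find an interior run of length 1 next to a longer run. This gives $0100$ or $0010$ in $f$ or $1-f$. Therefore all interior runs are long.

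A long run either contains $r$ or contains the beginning of a step of $f$ or $1-f$. In both cases it contains a position above $3r/4$. By reversal it also contains a position below $r/4$. Thus there is at most one long run. All other runs are first or last and have length at most $d$. As $r+1>2d$, a long run exists. So $f$ is $(d-1)$-shallow, a contradiction. ■

A *weighted sample* is an explicitly listed probability distribution on labeled examples. It is *$p$-realizable*, for $p=p(0)\cdots p(D)$, if there is a set $R$ such that each of its examples $x$ has $|x\cap R|\le D$ and label $p(|x\cap R|)$.

**Lemma 6** *There is an absolute constant $c_0>0$ for which the following holds. Fix $d\ge1$, $0<\eta<1$, and one of these three settings, in which $\lambda$ is a parameter.*

- **(A)** *$p=0^{d+1}1$, and hypotheses have $k=\lfloor(1-\eta)\log\lambda/\log(1+1/d)\rfloor$ blocks.*
- **(B)** *$p=001$, and hypotheses have $k=\lfloor c_0\log\lambda/\log\log\lambda\rfloor$ counts.*
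- **(C)** *$p$ is a fold, and hypotheses have $k=\lfloor\lambda^{1/3}\rfloor$ blocks.*

*There are a constant $\lambda_0$ and a polynomial-time algorithm that takes a 3CNF formula $\psi$ of size $N$ and an integer $\lambda$ with $\lambda_0\le\lambda\le\log N$, and outputs a weighted sample. If $\psi$ is satisfiable, the sample is $p$-realizable. Otherwise every hypothesis has error at least $2^{-\lambda}$ on it.*

The complete proof is in the Appendix. In outline, a hypothesis colors each variable by the list of sets $S_i$ that contain it, and the variables stand for sets of labels in a Label Cover instance. The colors determine a short list of labels at each vertex. If the two lists on an edge are inconsistent, we construct a positive and a negative example with equal counts. Each of these examples has a description of fewer than $\lambda$ bits. The reduction can therefore include all of them without knowing the hypothesis.

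### 4.2 Learning in Terms of Multi-Symmetric Concepts

**Theorem 7** *Assume $RP\ne NP$. Let $d\ge1$, let $0<\eta<1$, and let $F$ be polynomially $(d-1)$-wild. In particular, for $d=1$, $F$ may be any polynomially non-simple family.*

- **(a)** *$C_F$ is not PAC-learnable with $(1-\eta)\Lambda_d(n/\epsilon)$ blocks.*
- **(b)** *$C_F$ is not PAC-learnable with $c\,\Lambda_*(n/\epsilon)$ counts, where $c>0$ is an absolute constant.*
- **(c)** *There is $\epsilon_0>0$, depending only on $d$ and $\eta$, such that for each fixed $\epsilon\le\epsilon_0$ no polynomial-time algorithm learns $C_F$ to error $\epsilon$ with $(1-\eta)\Lambda_d(1/\epsilon)$ blocks. The same holds for $c\,\Lambda_*(1/\epsilon)$ counts.*
- **(d)** *For some $c_F>0$, $C_F$ is not PAC-learnable with table size $(n/\epsilon)^{c_F\log\log(n/\epsilon)}$, however many blocks are used. In particular, $C_F$ is not PAC-learnable in terms of $C_{multi}$.*

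**Proof:** We first embed the samples of Lemma 6 in $C_F$. Given $\psi$ and $\lambda$, construct a sample for each of the finitely many $d$-hard patterns, using $\eta/2$ in place of $\eta$. Find the least $r\ge2d$ such that $f_r$ is $(d-1)$-wild and $r$ is at least four times the number of variables in each sample. This $r$ is polynomially bounded and can be found in polynomial time. Lemma 5 gives a pattern $p$ and a position $j\le3r/4$. Keep the sample for $p$, and let $V$ be its set of variables.

Add $j$ variables that are 1 in every example, and $r-j$ variables that are 0 in every example. If Lemma 5 used $r-i$, complement every instance. If it used $1-f$, complement every label.

Suppose that $R\subseteq V$ realizes the original sample. Since $|R|\le r/4\le r-j$, we can enlarge $R$ to size $r$ using all $j$ variables of the first kind and enough of the second. Then $f_r$ on the enlarged set is consistent with the new sample. Conversely, take any hypothesis for the new sample. Undoing the complementations and fixing the added variables gives a hypothesis for the original sample with the same error. This does not increase the number of blocks, the number of counts, or the table size.

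Now suppose that a learner exists. Run it on the new sample with $\delta=1/4$ and with $\epsilon$ below the error guaranteed for unsatisfiable $\psi$. Stop it if it exceeds its time bound. Accept if its sets obey the claimed bound and some function of their counts has error at most $\epsilon$. The last condition is checked by grouping examples with equal counts. Provided the claimed bound is covered by Lemma 6, this is an $RP$ algorithm for 3SAT. It remains to choose parameters.

For (a), take $\lambda=\lfloor\log N\rfloor$ and $\epsilon=2^{-\lambda-1}$. Then $n/\epsilon\le N^{O(1)}$, so $\log\log(n/\epsilon)\le\log\lambda+O(1)$. For large $N$, the learner's number of blocks is within the bounds of both (A) and (C).

For (b), use the same $\lambda$ and $\epsilon$, and put $c=c_0/2$. Since $F$ is polynomially 0-wild, we may work with $d=1$. Use setting (B) for the step. For a fold, a concept with $k\le c\Lambda_*(n/\epsilon)$ counts has $2^k=\lambda^{o(1)}$ blocks, so (C) applies.

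For (c), take the constant $\lambda=\lceil\log(1/\epsilon)\rceil-1$, so that $\epsilon<2^{-\lambda}$. The same comparisons hold once $\epsilon$ is small enough in terms of $d$ and $\eta$. Formulas of size below $2^\lambda$ are decided directly.

For (d), take $\lambda=\lfloor\log N\rfloor$ and apply Lemma 6 with $d=1$ and $\eta=1/2$. Before embedding, replace each sample by the uniform mixture of $N$ copies on disjoint sets of variables. This preserves realizability. Put $\epsilon=2^{-\lambda-1}/N$. Then $n/\epsilon\le N^C$ for some constant $C$ depending on $F$. Let $c_F=1/(8C)$. For large $N$, the allowed table size is at most $N^{(\log\lambda)/4}$.

A hypothesis of this table size has $O(\log N\log\lambda)$ nonempty blocks. At most $(\log\lambda)/2$ of them have more than $\sqrt N$ variables. The other blocks together contain fewer than $N$ variables, so they all miss some copy. On that copy the hypothesis has at most $(\log\lambda)/2$ blocks. If $\psi$ is unsatisfiable, its total error is therefore at least $2^{-\lambda}/N>\epsilon$. Finally, a polynomial-time learner in terms of $C_{multi}$ writes a table of size $(n/\epsilon)^{O(1)}$. ■

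Theorems 3 and 7 give the following classification. Its first item is [BCJ93, Theorem 1], with exhaustive search for the finitely many exceptions.

**Corollary 8** *Assume $RP\ne NP$, and consider the number of sets needed to learn $C_F$ to error $\epsilon$ in polynomial time, as $\epsilon\to0$.*

1. *If $F$ is 0-tame, one block suffices.*
2. *If $F$ is $d$-tame and polynomially $(d-1)$-wild, the number of blocks needed is $(1\pm o(1))\Lambda_d(1/\epsilon)$, and the number of counts needed is $\Theta(\Lambda_*(1/\epsilon))$.*
3. *If $F$ is polynomially $d$-wild for every $d$, then $O(\log\log(1/\epsilon))$ blocks do not suffice.*

## 5 Further Research

We have not determined how many blocks are needed in the third case of Corollary 8, which includes majority. For families such as "exactly one" and mod 3, a fixed fold occurs in $f_r$ or $1-f_r$ for every large $r$. Setting (C) and the proof of Theorem 7(a) then rule out $(\log(n/\epsilon))^{1/4}$ blocks. Is the true number polynomial in $1/\epsilon$?

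Our lower bounds concern small error. It would also be interesting to classify the families for which a bounded number of counts can achieve a constant advantage over random guessing.

## Appendix

### Balanced Pairs

Fix a hard pattern $p=p(0)\cdots p(D)$. Let $\Omega=\{1,\dots,L\}$ with $L\ge2$, and put $\ell=\lceil\log L\rceil$. Let $\phi$ assign a vector in $\{0,1\}^k$, called a *color*, to every nonempty subset of $\Omega$. Suppose that at most $K$ colors occur.

For a multiset $\mathcal A$ of nonempty sets, let $\mathcal A(a)$ be the number of members that contain $a$, and let $\phi(\mathcal A)$ be the sum of the colors of the members. Both are taken with multiplicity.

**Definition 9** *A* balanced pair *on $S\subseteq\Omega$ is a pair $(\mathcal A,\mathcal B)$ of multisets of nonempty subsets of $S$ such that $\phi(\mathcal A)=\phi(\mathcal B)$ and, for every $a\in S$,*

$$\mathcal A(a),\mathcal B(a)\le D,\qquad p(\mathcal A(a))=1,\qquad p(\mathcal B(a))=0 .$$

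*A set $P\subseteq S$ is* free *if $\mathcal B(a)<D$ and $p(\mathcal B(a)+1)=0$ for every $a\in P$.*

A balanced pair on $\Omega$ will become a positive and a negative example with equal counts. We build one using two operations.

*Merging.* Balanced pairs on disjoint sets combine into a balanced pair on the union. Free sets remain free.

*Absorbing.* Every hard pattern has a position $\nu$ with $p(\nu-1)=0$ and $p(\nu)=1$. Suppose that $P$ is free in a balanced pair on $S$, that $Z$ is disjoint from $S$, and that $\phi(Z)=\phi(P)$. Add $\nu$ copies of $Z$ to $\mathcal A$. Add $\nu-1$ copies of $Z$ and one copy of $P$ to $\mathcal B$. The result is balanced on $S\cup Z$, and free sets disjoint from $P$ remain free. We say that $P$ *absorbs* $Z$.

Say that $\phi$ is *$(t,\theta)$-tiling* if the following holds for any $t$ disjoint nonempty sets, which we call *pieces*. There is a balanced pair on the union of some $u\ge1$ of the pieces, all its members are unions of pieces, and at least $\theta u$ of the $u$ pieces are free.

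**Lemma 10** *The coloring $\phi$ is $(t,\theta)$-tiling in each of these cases.*

- **(A)** *$p=0^{d+1}1$, $\ \theta=\frac12\left(1-\kappa\frac{d+1}{d}\right)$, and $t=\lceil(d+1)\theta^{-1}\kappa^{-K}\rceil$, for any $0<\kappa<\frac d{d+1}$.*
- **(B)** *$p=001$, $\ k\ge2$, $\ t=k^{O(k)}$ as specified in the proof, and $\theta=1/t$.*
- **(C)** *$p$ is a fold, $t=2K+1$, and $\theta=1/3$.*

**Proof:** A *union* will mean a nonempty union of pieces, and its *size* is its number of pieces.

**(A)** Start with $S$ equal to the union of all $t$ pieces. Suppose that $S$ contains a union $S'$, of at least $\kappa$ times its size, such that no union contained in $S'$ has color $\phi(S)$. Then replace $S$ by $S'$ and repeat. The successive sets $S$ have distinct colors, so there are fewer than $K$ replacements. The final $S$ has size $u\ge\kappa^Kt\ge(d+1)/\theta$. Every union of size at least $\kappa u$ inside it contains a union of color $\phi(S)$.

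Choose disjoint unions $G_0,\dots,G_d\subseteq S$, each of size $\lceil\kappa u/d\rceil$. Together they use at most

$$(1-2\theta)u+d+1\le(1-\theta)u$$

pieces. For each $i$, the set $\bigcup_{j\ne i}G_j$ has size at least $\kappa u$, so it contains a union $S_i$ of color $\phi(S)$.

Let $\mathcal A$ consist of $d+1$ copies of $S$, and let $\mathcal B$ consist of $S_0,\dots,S_d$. Since $S_i$ misses $G_i$, no element lies in more than $d$ members of $\mathcal B$. So the pair is balanced on $S$. The pieces of $S$ outside all the $G_i$ lie in no member of $\mathcal B$, and hence are free.

**(B)** A *move* on a union $S$ is a list of either zero or four disjoint unions $S_i\subseteq S$ that leaves some piece of $S$ uncovered. Its *vector* is

$$\sum_i\phi(S_i)-2\phi(S)\ \in\ \{-2,\dots,4\}^k .$$

Put $m=\lceil4k\log k\rceil$. Since $m+2\le k^4$, we have $2^{m+1}>(m+2)^k$.

We claim that, within any group of $5^m$ pieces, the convex hull of the move vectors contains 0. Otherwise some $y\in\mathbb R^k$ has negative inner product with every move vector. Write $\omega(S)=y\cdot\phi(S)$. The empty move gives $\omega(S)>0$ for every union in the group. Split a union $S$ of size $5^i$, with $i\ge1$, into five equal parts. Four of them form a move, so one of them, $S'$, has $\omega(S')<\omega(S)/2$.

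Iterating gives $m+1$ unions whose values are positive, each less than half the previous one. The $2^{m+1}$ subset sums of these values are distinct, and therefore so are the subset sums of the corresponding colors. But the latter lie in $[m+1]^k$, which has only $(m+2)^k$ points. This proves the claim. (The last step is the counting bound from coin weighing [ER63].)

In any such group, take a minimal set of move vectors $e_0,\dots,e_j$ with 0 in its convex hull. These vectors are affinely independent, so $j\le k$. They have rank $j$, and their linear dependence is unique up to scaling and has positive coefficients. By Cramer's rule, the coefficients can be taken to be absolute values of $j\times j$ minors, each at most $j!\,4^j\le(4k)^k$. Thus the group has a nonempty multiset of at most $J=(k+1)(4k)^k$ move vectors with sum 0.

Now let $t=5^m7^kJ$, and divide the $t$ pieces into $7^kJ$ groups of size $5^m$. Call a vector *frequent* if it is the vector of a move in at least $J$ groups. Infrequent vectors occur in at most $7^k(J-1)$ groups, so some group has only frequent vectors. Take its multiset with sum 0. By frequency, we can realize the vectors of this multiset by moves in distinct groups.

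Let $\mathcal A$ contain two copies of the set $S$ of each chosen move, and let $\mathcal B$ contain all their sets $S_i$. On the union of the sets $S$ we have $\mathcal A(a)=2$ and $\mathcal B(a)\le1$, and the color sums agree. An uncovered piece is free, so $\theta=1/t$ suffices.

**(C)** Any two or three pieces of the same color, as the table requires, give a balanced pair with the following multiplicities.

| $p$ | copies in $\mathcal A$ | copies in $\mathcal B$ |
|---|---|---|
| $0100$ | $(1,1)$ | $(2,0)$ |
| $0010$ | $(2,2,2)$ | $(0,3,3)$ |
| $10^a1$ | $(0,a+1)$ | $(1,a)$ |

In each row the first piece is free. Among $2K+1$ pieces, three have the same color. ■

The *cost* of a subset of $\Omega$ is its number of maximal intervals. The cost of a multiset is the sum of the costs of its members. With $t$ and $\theta$ from Lemma 10, put

$$M=\lceil(D+3)t/\theta\rceil,\qquad B=11DKM\ell .$$

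**Lemma 11** *Assume one of the cases of Lemma 10. Let $\Omega$ be partitioned into intervals, called* fibers. *Call a fiber* rare *if fewer than $M$ fibers have its color. Let $U\subseteq\Omega$ contain, for each color, $t$ elements whose singletons have that color, or all such elements if there are fewer than $t$. If $U$ meets no rare fiber, then there is a balanced pair on $\Omega$ in which each multiset has cost at most $B$.*

**Proof:** We first show how to cover almost all of a set at low cost.

*Claim.* Let a collection of disjoint intervals, called *atoms*, have a union of cost at most $z$. Then there is a balanced pair on the union of all but fewer than $t$ of the atoms, in which each multiset has cost at most $D(z+2t\ell)$.

To see this, take the maximal intervals of the union as the initial pieces. While at least $t$ pieces remain, apply Lemma 10 to $t$ of them and remove the pieces on which the resulting pair is balanced. Then split each remaining piece that is not an atom into two intervals, dividing its atoms as evenly as possible. Perform $\ell$ such rounds, followed by one more removal phase. Fewer than $t$ pieces remain, and each is an atom.

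Merge the pairs obtained. Each round creates fewer than $2t$ pieces, so at most $z+2t\ell$ pieces were removed. Every member of the pair is a union of removed pieces. Each piece is an interval and lies in at most $D$ members of either multiset. This proves the claim.

We now construct the pair in four steps, merging as we go.

*Step 1: the rare fibers.* There are at most $KM$ rare fibers. Apply the claim to their union, with singletons as atoms. Let $a_1,\dots,a_u$, where $u<t$, be the elements left over. None of them is in $U$, so $U$ contains $t$ elements of each of their colors. Choose distinct $a'_1,\dots,a'_u\in U$ with $\phi(\{a'_i\})=\phi(\{a_i\})$. Let $H$ be the set of fibers containing the $a'_i$. Then $|H|<t$, and no fiber in $H$ is rare.

*Step 2: making free fibers.* For each color of a non-rare fiber, choose a *pool* of $M$ fibers of that color which includes all members of $H$ of that color. We construct a balanced pair on a union of fibers from the pool. In it, the pool's members of $H$ and at least $t$ other fibers will be free.

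If $p$ is a fold, then $M\ge6t$. Apply the table in Lemma 10 to at most $2t$ disjoint groups of two or three fibers. Make each of the pool's members of $H$ the first fiber of its own group, and form $t$ further groups.

If $p$ is a step, apply Lemma 10 repeatedly to the pool's fibers outside $H$, until fewer than $t$ of them remain. This gives at least $\theta(M-2t)\ge(D+1)t$ free fibers. For each $Z\in H$ in the pool, add $D$ copies of $Z$ to $\mathcal A$, and add $D$ distinct free fibers, not previously used in this way, to $\mathcal B$. The color sums remain equal. On $Z$ the two multiplicities are $D$ and 0. Since $p(D)=1$ and $p(0)=p(1)=0$, the pair is balanced and $Z$ is free. At least $t$ of the original free fibers are untouched.

*Step 3: the other fibers.* Consider the non-rare fibers not covered in Step 2. Their union is the complement of at most $2KM$ intervals, so it has cost at most $2KM+1$. Apply the claim with these fibers as atoms. Fewer than $t$ fibers are left over. Absorb them using distinct free fibers from Step 2 that have the right colors and are not in $H$.

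*Step 4: the last elements.* The fibers in $H$ are still free, and hence so are the disjoint sets $\{a'_i\}$. Let $\{a'_i\}$ absorb $\{a_i\}$ for each $i$. The pair is now balanced on $\Omega$.

It remains to bound the cost of each multiset. The two uses of the claim contribute at most $D(3KM+1+4t\ell)$. Step 2 contributes at most $DKM$, because its members are unions of pool fibers and each fiber lies in at most $D$ of them. There are fewer than $2t$ absorptions, each adding at most $D$ intervals. The total is at most

$$D(4KM+1+4t\ell+2t)\le B.\qquad■$$

### Proof of Lemma 6

**Parameters.** Put $K=k+1$ in settings (A) and (C), and $K=2^k$ in setting (B). Take $t$ and $\theta$ from the corresponding case of Lemma 10, and define $M$ as above.

- In (A), choose a rational $\kappa<d/(d+1)$ with $\kappa^{-(1-\eta)}\le(1+1/d)^{1-\eta/2}$. Then $\kappa^{-k}\le\lambda^{1-\eta/2}$, so $KM=O(\lambda^{1-\eta/2}\log\lambda)$.
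- In (B), $KM=k^{O(k)}$. This is at most $\lambda^{1/2}$ if $c_0$ is a small enough absolute constant.
- In (C), $KM=O(\lambda^{2/3})$.

Put $\gamma=\eta/10$. Here and below we take $\lambda_0$ sufficiently large. In all three settings,

$$KM\le\lambda^{1-3\gamma}.\tag{2}$$

**Label Cover.** An instance consists of a bipartite multigraph without isolated vertices, a set of labels at each vertex, and a possibly partial map $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=(u,v)$. We call $u$ the left vertex and $v$ the right vertex. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by a labeling. We use two published results.

1. ([MR10]) There is a constant $b$ with the following property. Given a 3CNF formula $\psi$ of size $N$ and $\rho\le1/2$ with $\rho^{-b}\le\log N$, one can construct in polynomial time an instance with label sets of size at most $2^{\rho^{-b}}$. Its value is 1 if $\psi$ is satisfiable, and at most $\rho$ otherwise.
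2. ([DS14, Corollary 1.3]) If an instance has value at most $\rho$, then its $s$-fold parallel repetition has value at most $(4\rho)^{s/4}$. In the repetition, vertices, edges, and labels are $s$-tuples, and the maps act coordinatewise.

Fix an integer $s>12b/\gamma$, and let $\rho$ be the largest power of $1/2$ not exceeding $\lambda^{-12/s}/4$. Applying both results gives an instance of value 1 if $\psi$ is satisfiable, and of value at most $\lambda^{-3}$ otherwise. The logarithm of the size of each label set is at most $s\,8^b\lambda^{12b/s}$.

Next we normalize the instance. Repeatedly delete any right label that has no preimage along some incident edge, and any left label that has no remaining image along some incident edge. A labeling that satisfies all edges survives. So if a label set becomes empty, $\psi$ is unsatisfiable, and we output one instance with both labels, each with probability $1/2$. Otherwise all maps are now total and onto, and the value has not increased.

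Finally, replace each left label by two equivalent copies. Every preimage $\pi_e^{-1}(a')$ now has at least two elements. Let $L$ be the largest size of a left label set, and use this $L$ in defining $\ell$ and $B$. Then

$$\ell\le\lambda^\gamma.\tag{3}$$

**The sample.** For each edge $e=(u,v)$, order $\Sigma_u$ so that the preimages under $\pi_e$ are intervals. Costs on $e$ refer to this order. Give each nonempty $S\subseteq\Sigma_u$ of cost at most $B$ a *name*:

$$(u,a)\ \text{ if }S=\{a\},\qquad (v,a')\ \text{ if }S=\pi_e^{-1}(a'),\qquad (e,S)\ \text{ otherwise}.$$

By the normalization, each such set has exactly one name, and distinct sets on the same edge have distinct names. Names of the first two kinds are shared between edges. Create $DK$ variables for each name.

A set $x$ of variables whose names occur on $e$ represents a multiset $\mathcal A_x$ of subsets of $\Sigma_u$. The *list* of $e$ contains the example $\langle x,l\rangle$ whenever $\mathcal A_x$ has cost at most $B$ and

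$$\mathcal A_x(a)\le D\quad\text{and}\quad p(\mathcal A_x(a))=l\qquad\text{for all }a\in\Sigma_u .$$

The list is nonempty, since $\nu$ copies of $\Sigma_u$ qualify. The weighted sample chooses a uniformly random edge, and then a uniformly random example from its list.

Any $x$ of cost at most $B$ is described by a sequence of at most $B$ intervals. Each interval is marked either as continuing the current set, or as starting a new set with one of its $DK$ variables. So there are at most $X=(3DKL^2)^B$ possibilities per edge. By (2) and (3),

$$\log X=O\big(KM\ell(\ell+\log K)\big)=O(\lambda^{1-\gamma}),$$

and hence $X\le2^{\lambda-1}\le N$. Thus all variables and lists can be produced in polynomial time.

**If $\psi$ is satisfiable.** Let $\sigma$ satisfy all edges. Let $R$ contain all variables named $(u,\sigma(u))$ or $(v,\sigma(v))$, and all variables named $(e,S)$ with $e=(u,v)$ and $\sigma(u)\in S$. On any edge $e=(u,v)$, a variable representing $S$ belongs to $R$ exactly when $\sigma(u)\in S$. So every example on the list of $e$ has $|x\cap R|=\mathcal A_x(\sigma(u))$. The sample is therefore $p$-realizable.

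**If $\psi$ is unsatisfiable.** Let $h$ be a hypothesis with sets $S_1,\dots,S_k$. Color each variable by its vector of memberships in these sets. At most $K$ colors occur, and $h(x)$ depends only on the sum of the colors of the variables in $x$.

Give each name a color shared by at least $D$ of its $DK$ variables. On every edge this colors the nonempty sets of cost at most $B$. Color the remaining nonempty sets arbitrarily, using colors already present.

For each left vertex $u$, form $U_u$ by taking $t$ labels of each color, or all labels of that color if there are fewer. For each right vertex $v$, let $U_v$ contain the labels whose color is held by fewer than $M$ labels of $v$. Both sets have at most $KM\le\lambda$ elements, and neither depends on an edge.

Label each vertex by an independent uniform choice from its set, or arbitrarily if the set is empty. An edge with $\pi_e(U_u)\cap U_v\ne\emptyset$ is satisfied with probability at least $\lambda^{-2}$. Since the value is at most $\lambda^{-3}$, at most a $1/\lambda\le1/2$ fraction of the edges have this property.

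Consider any other edge $e=(u,v)$, and take the preimages under $\pi_e$ as fibers. Because $\pi_e$ is onto, the rare fibers are exactly the preimages of the labels in $U_v$. The set $U_u$ meets none of them. Lemma 11 therefore gives a balanced pair on $\Sigma_u$ in which each multiset has cost at most $B$.

A set occurs at most $D$ times in either multiset, so its occurrences can be represented by distinct variables that have the color of its name. We obtain a positive and a negative example on the list of $e$ with equal color sums. The hypothesis $h$ misclassifies one of them.

This happens on at least half of the edges. Hence $h$ has error at least $1/(2X)\ge2^{-\lambda}$. ■
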